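# A Short Proof of Asymptotic Normality for Low-rank Completion without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Kwon and Liao (2024) proved that nuclear norm penalization followed by two least squares steps, all on the same sample, gives asymptotically normal estimates of group averages of a partially observed matrix. Their proof passes through nonconvex gradient descent and leave-one-out sequences. This paper gives a short proof that uses neither. A convexity inequality shows that the penalized estimator is close to a soft-thresholded oracle matrix, and one regression bound, applied twice, handles the least squares steps. The theorem is obtained in full, with heterogeneous observation probabilities, clustered observation patterns, a growing sieve dimension and an estimated variance. Its eigengap and condition number assumptions turn out to be unnecessary.

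## 1 Introduction

Matrix completion fills in the unobserved cells of a data table by exploiting low rank. In panel applications those cells are often counterfactual outcomes, so the imputed values need standard errors.

We study the model

$$Y=M+\mathcal E,\qquad M=\beta F'+M^R,$$

in which the $N\times T$ matrix $Y$ is partly observed, $\mathcal E$ is noise, and $M^R$ is a small approximation error. Choi, Kwon and Liao (2024), henceforth CKL, estimate $M$ by nuclear norm penalization followed by two regressions. Their main result, Theorem 3.1, is a feasible central limit theorem for averages of entries of $M$.

The difficulty is that the regressors are computed from the same data as the responses. CKL deal with this by running gradient descent on a nonconvex surrogate problem and on $N+T$ leave-one-out versions of it. They compare the trajectories by induction, choose stopping points, and transfer the conclusions to the convex estimator.

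We prove their theorem in three steps:

1. The penalized estimator is compared with an explicit matrix, obtained by soft-thresholding $\beta F'$ plus the weighted noise (Proposition B.3).
2. If the error of a regressor matrix is linear in the noise up to a small remainder, the same holds for the resulting coefficients (Proposition B.4). This is applied to columns and then to rows.
3. The Berry–Esseen inequality is applied to the linear term.

The only outside inputs are standard concentration inequalities and textbook facts. No result on matrix completion is assumed.

### 1.1 Relation to the literature

The two-step least squares estimator comes from Chernozhukov et al. (2023), who split the sample. So does the observation that shrinkage bias can be absorbed in a change of basis. The proof in CKL extends the leave-one-out analysis of Chen et al. (2019, 2020), and such arguments remain in use for full-sample inference (e.g., Huang and Gu, 2026). Ma and Xia (2024) treat a different, debiased estimator with an arbitrarily dependent initial value, but assume an entrywise error bound for that value.

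Our comparison matrix is an instance of the first-order expansion of a penalized estimator in Bellec and Kuchibhotla (2019), which builds on Javanmard and Montanari (2018). Their applications are the Lasso and group Lasso with sub-Gaussian designs. We also borrow from the completion literature:

- the near-isometry on the tangent space (Candès and Recht, 2009; Recht, 2011);
- the use of monotonicity with a chosen subgradient (Koltchinskii et al., 2011);
- the control of Hadamard products through the spectral gap of the observation pattern (Bhojanapalli and Jain, 2014).

The principle that a nearly optimal rank-$K$ matrix must be near the convex minimizer is central to Chen et al. (2020), who produce such a matrix by gradient descent.

Relative to CKL, there are three differences.

1. We show that the explicit matrix is already accurate enough. No iteration, stopping point or row-wise analysis of the penalized estimator is needed.
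2. We impose no condition on the gaps between the nonzero singular values of $\beta F'$, or on their ratio.
3. The argument is deterministic on an event that does not involve the penalty level. It therefore covers every minimizer, and a penalty chosen from the data within the permitted range.

Section 2 describes the estimator and the idea of the proof. Section 3 states the theorem, Section 4 applies it to treatment effects, and Section 5 concludes. Appendix A reduces the theorem to a general factor model, and Appendix B contains the proof.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$ for the operator, Frobenius, nuclear and largest row norms. The Hadamard product is $\circ$, and $P^\perp=I-P$ for a projection $P$. For a matrix $X$ with $K$ columns, $X_i$ is its $i$th row, written as a column vector. The $t$th columns of $Y,\mathcal E,M^R$ are $Y_t,\mathcal E_t,M^R_t$. Put $n=\max\{N,T\}$, $n_0=\min\{N,T\}$ and $L=\log n$. Limits are taken as $N,T\to\infty$, and $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the constants in the assumptions.

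## 2 Model and Estimation

The outcomes satisfy $y_{it}=h_t(\zeta_i)+\varepsilon_{it}$, with unknown functions $h_t$ and latent states $\zeta_i$. Expanding $h_t$ in basis functions $\phi_1,\dots,\phi_K$ gives

$$M_{it}=h_t(\zeta_i)=\beta_i'F_t+M^R_{it},\qquad \beta_i=(\phi_1(\zeta_i),\dots,\phi_K(\zeta_i))'.$$

Let $\mathcal M=(\beta,F,M^R)$, and let $M^\star=\beta F'=U\Sigma V'$ be the compact singular value decomposition.

The matrix $\Omega=[\omega_{it}]$ indicates the observed cells, and $P(\omega_{it}=1)=p_i>0$. Set $p=\min_ip_i$ and $\gamma=\max_ip_i/p$. Let $\Omega_t$ and $\Omega^i$ be the diagonal matrices formed from column $t$ and row $i$ of $\Omega$.

### 2.1 Nuclear norm penalized estimation

Let $\hat p_i=T^{-1}\sum_t\omega_{it}$, $w_{it}=\omega_{it}/\hat p_i$, $W=[w_{it}]$ and $\|A\|_w^2=\sum_{i,t}w_{it}A_{it}^2$. The initial estimator is any

$$\widetilde M\in\arg\min_A\ \tfrac12\|A-Y\|_w^2+\lambda\|A\|_*.$$

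The statement in CKL leaves $\lambda$ implicit. We allow

$$C_0\sqrt{n/p}\le\lambda\le C_1\sqrt{\gamma n/p},\tag{2.1}$$

where $C_0$ is a sufficiently large constant and $C_1\ge C_0$ is any constant. With equal probabilities, this is the choice of Chen et al. (2020) after rescaling. Remark 2 covers larger penalties.

### 2.2 Estimation procedure

**Algorithm 1 (CKL).**

1. Let $\widetilde\beta/\sqrt N$ consist of the $K$ leading left singular vectors of $\widetilde M$.
2. For every $t$, set $\widehat F_t=(\widetilde\beta'\Omega_t\widetilde\beta)^{-1}\sum_j\omega_{jt}\widetilde\beta_jy_{jt}$.
3. For every $i$, set $\widehat\beta_i=(\widehat F'\Omega^i\widehat F)^{-1}\sum_s\omega_{is}\widehat F_sy_{is}$.
4. Return $\widehat M=\widehat\beta\widehat F'$.

### 2.3 The main idea

Suppose for this discussion that $N=T$ and $M^R=0$, that the cells are observed independently, that $K$ and $p$ are fixed, and that the singular values of $M^\star$ have order $n$.

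The algorithm depends on $\widetilde\beta$ only through its column space. Write this as the column space of $U\Sigma+A$, where $\|A\|$ has order $\sqrt n$. Reusing the sample contributes $\Sigma^{-1}A'\Omega_t\mathcal E_t$ to the first regression. Cauchy–Schwarz bounds this term by $O_P(1)$, the order of the leading term. The crude bound therefore only just fails, and it is enough to identify the main part of $A$.

To do so, put $Z=W\circ\mathcal E$. The loss has gradient $-Z$ at $M^\star$. If its Hessian is replaced by the identity, the minimizer becomes the soft-thresholded version of $M^\star+Z$. Comparison with this matrix gives $A=ZV+R$ with $\|R\|_F=O_P(L)$. The part $ZV$ is an explicit function of the noise, and Cauchy–Schwarz disposes of $R$.

## 3 Asymptotic Results

Fix a group $\mathcal G=\mathcal I\times\mathcal T$ of units and periods, and put $m=\min\{|\mathcal I|,|\mathcal T|\}$. A bar denotes the average of the rows indexed by $\mathcal I$ for a loading matrix, and by $\mathcal T$ for a factor matrix.

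**Assumption 3.1 (Sieve representation).** *For all $i,t$, we have $\|\beta_i\|+\|F_t\|\le C\sqrt K$ and $|M^R_{it}|\le CK^{-\nu}$. With probability tending to one, all eigenvalues of $\beta'\beta/N$ and $F'F/T$ are at least $1/\eta$.*

This is the part of CKL's Assumption 3.1 that we need. Their bounded basis functions bound $\beta_i$, and their Hilbert ball condition bounds the coefficients $F_t$ by Bessel's inequality. We use these two bounds only to obtain incoherence with parameter $C\eta$, as CKL do.

**Assumption 3.2 (Noise and observation pattern).** *Conditionally on $\mathcal M$, the matrices $\mathcal E$ and $\Omega$ are independent, and the following hold.*

*(i) The $\varepsilon_{it}$ are independent and centered, have variances $\sigma_{it}^2\ge c>0$, and satisfy $\mathbb E e^{s\varepsilon_{it}}\le e^{Cs^2}$ for all $s$.*

*(ii) The units are partitioned into clusters $\mathcal C_g$ of size at most $\vartheta$. The blocks $(\omega_{it})_{i\in\mathcal C_g}$ are independent across $(g,t)$, and $\mathbb E\omega_{it}=p_i$.*

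CKL also require sub-Gaussian columns and summable covariances for the observation pattern. We use neither.

**Assumption 3.3 (Parameter size).** *With $\tilde\vartheta=\max\{\vartheta,L\}$,*

$$\text{(i)}\ \ \sqrt m\,\tilde\vartheta\eta^3\gamma^{5/2}K^{5/2}\sqrt{nL}=o(p^{3/2}n_0),\qquad \text{(ii)}\ \ \sqrt{mn}\,\eta^{3/2}\gamma^2=o(K^{\nu-1}).$$

These follow from the first conditions in parts (i) and (ii) of CKL's Assumption 3.4, by comparing powers of $\gamma$, $K$ and $p$. The next theorem therefore contains their Theorem 3.1.

**Theorem 3.1 (Feasible CLT).** *Let Assumptions 3.1–3.3 and (2.1) hold, with $\sigma_{it}^2=\sigma_i^2$. Suppose that $\sqrt N\|\bar U\|\ge c$ and $\sqrt T\|\bar V\|\ge c$ for a constant $c>0$. Then*

$$\widehat{\mathcal V}_{\mathcal G}^{-1/2}\,\frac1{|\mathcal G|}\sum_{(i,t)\in\mathcal G}(\widehat M_{it}-M_{it})\xrightarrow{D}\mathcal N(0,1),$$

*where $\hat\sigma_i^2=\sum_t\omega_{it}(y_{it}-\widehat M_{it})^2/\sum_t\omega_{it}$ and*

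$$\widehat{\mathcal V}_{\mathcal G}=\frac1{|\mathcal T|^2}\sum_{t\in\mathcal T}\sum_{j=1}^N\omega_{jt}\hat\sigma_j^2\Big[\widehat\beta_j'(\widehat\beta'\Omega_t\widehat\beta)^{-1}\bar{\widehat\beta}\Big]^2+\frac1{|\mathcal I|^2}\sum_{i\in\mathcal I}\hat\sigma_i^2\,\bar{\widehat F}{}'(\widehat F'\Omega^i\widehat F)^{-1}\bar{\widehat F}.$$

## 4 Application to Treatment Effect Estimation

Let the potential outcomes be $y_{it}^{(\iota)}=M_{it}^{(\iota)}+\varepsilon_{it}$ for $\iota\in\{0,1\}$, with exactly one of them observed in each cell. Run Algorithm 1 on each arm. Put $\Gamma=M^{(1)}-M^{(0)}$ and $\widehat\Gamma=\widehat M^{(1)}-\widehat M^{(0)}$. We recover CKL's Theorem 4.1.

**Theorem 4.1.** *If the assumptions of Theorem 3.1 hold for each arm, with $\mathcal M$ collecting the parameters of both, then*

$$\big(\widehat{\mathcal V}^{(0)}_{\mathcal G}+\widehat{\mathcal V}^{(1)}_{\mathcal G}\big)^{-1/2}\frac1{|\mathcal G|}\sum_{(i,t)\in\mathcal G}(\widehat\Gamma_{it}-\Gamma_{it})\xrightarrow{D}\mathcal N(0,1).$$

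## 5 Conclusion

Under the conditions of CKL, a first-order approximation of the penalized estimator in Frobenius norm suffices for full-sample inference. The proof does rely on rate conditions of their kind. For square matrices it needs $p\gg n^{-1/2}$, as CKL do. It does not reach the much sparser regime that Chen et al. (2019) treat under homogeneous sampling.

# APPENDIX

## A Inferential theory for the general approximate factor model

We now drop the sieve structure and let $M=M^\star+M^R$.

**Assumption A.1.** *With probability tending to one, $M^\star=U\Sigma V'$ has rank $K$ and*

$$\|\Sigma^{-1}\|\le1/\psi,\qquad \|U\|_{2,\infty}^2\le d/N,\qquad\|V\|_{2,\infty}^2\le d/T,\qquad\max_{i,t}|M^R_{it}|\le\alpha,$$

*where $\psi,d,\alpha$ may depend on $\mathcal M$. Define*

$$\ell=\sqrt{\frac{\gamma Kn}{p}},\qquad\theta=dL\sqrt{\frac{\vartheta}{pn_0}}+\frac\ell\psi\sqrt{\frac{dL}p},\qquad r=\theta\ell+\alpha\sqrt{\gamma NT}.$$

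*We require*

$$\tau:=\gamma r\sqrt{mn}\left(\frac d{\sqrt{NT}}+\frac{\sqrt{\gamma d}}\psi\right)=o_P(1).$$

Here $\ell$ will bound the first-order errors and $r$ the remainders. Note that $d\ge K$. Put $s_0=(\gamma pmn)^{-1/2}$.

For an $N\times K$ matrix $X$, let $a(X)$ be the $N\times T$ matrix whose $t$th column is

$$a_t(X)=\frac{1\{t\in\mathcal T\}}{|\mathcal T|}\,\Omega_tX(X'\Omega_tX)^{-1}\bar X.$$

For a $T\times K$ matrix $X$, let $b(X)$ be the $N\times T$ matrix whose $i$th row is $1\{i\in\mathcal I\}|\mathcal I|^{-1}\Omega^iX(X'\Omega^iX)^{-1}\bar X$. Both depend only on the column space of $X$. Define

$$\mathcal V_{\mathcal G}=\sum_{i,t}\sigma_{it}^2\big[a_{it}(U)^2+b_{it}(V)^2\big].$$

The estimator $\widehat{\mathcal V}_{\mathcal G}$ is the same expression with $(\hat\sigma_i,\widehat\beta,\widehat F)$ in place of $(\sigma_{it},U,V)$.

**Theorem A.1.** *Let Assumptions 3.2 and A.1 and (2.1) hold, with $\sqrt N\|\bar U\|\ge c$ and $\sqrt T\|\bar V\|\ge c$. Then*

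$$\mathcal V_{\mathcal G}^{-1/2}\frac1{|\mathcal G|}\sum_{(i,t)\in\mathcal G}(\widehat M_{it}-M_{it})\xrightarrow{D}\mathcal N(0,1).$$

*If $\sigma_{it}^2=\sigma_i^2$, then also $\widehat{\mathcal V}_{\mathcal G}/\mathcal V_{\mathcal G}\to1$ in probability.*

**Proof of Theorem 3.1.** We have $\|U_i\|^2=\beta_i'(\beta'\beta)^{-1}\beta_i$, and similarly for $V_t$. Assumption 3.1 thus allows

$$d=C\eta K,\qquad \psi=\sqrt{NT}/\eta,\qquad \alpha=CK^{-\nu}.$$

Since $d\ge K$, we have $\eta\gtrsim1$. Using $NT=nn_0$ and $\sqrt{\vartheta L}\le\tilde\vartheta$, we get $\theta\lesssim\tilde\vartheta\eta^{3/2}K\sqrt{\gamma L}/(p\sqrt{n_0})$. Hence

$$\tau\lesssim(\gamma\eta)^{3/2}Kr\sqrt{\frac m{n_0}}\lesssim\frac{\sqrt m\,\tilde\vartheta\eta^3\gamma^{5/2}K^{5/2}\sqrt{nL}}{p^{3/2}n_0}+\frac{\sqrt{mn}\,\eta^{3/2}\gamma^2}{K^{\nu-1}}\to0,$$

and Theorem A.1 applies. ∎

**Remark 1.** Theorem A.1 also covers CKL's factor model results, their Theorems C.1 and C.2. Take $d=\mu K$, with their incoherence parameter $\mu$. The part of $\tau$ not involving $\alpha$ is $\sqrt m$ times

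$$\frac{\gamma^{3/2}d^2L\sqrt{K\vartheta n}}{pn_0}+\frac{\gamma^2d^{3/2}L\sqrt{K\vartheta}\,n}{p\sqrt{n_0}\,\psi}+\frac{\gamma^2Kd^{3/2}\sqrt L\,n}{p^{3/2}\sqrt{n_0}\,\psi}+\frac{\gamma^{5/2}Kd\sqrt L\,n^{3/2}}{p^{3/2}\psi^2}.$$

Let $e_1,\dots,e_4$ be the ratios that vanish in parts (i)–(iv) of their Assumption C.2. The four contributions to $\tau$ are at most $e_1$, $e_2$, $e_2$ and $\sqrt{e_2e_4}$. Because $\gamma\le1/p$, the two terms involving $\alpha$ vanish under the two bounds in their Assumption C.3. Those bounds are printed as a sum. We read them as separate requirements, as in their Assumption 3.4(ii).

**Remark 2.** The proof uses only $\ell\ge\sqrt{\gamma Kn/p}$ and $\sqrt K\lambda\lesssim\ell$. The upper limit in (2.1) can therefore be multiplied by any $f\ge1$, at the cost of a factor $f^2$ on the left of Assumption 3.3(i). CKL's conditions leave room for $f$ equal to the condition number of $M^\star$. This covers all penalties up to the order of their bound on $\|\widetilde M-M^\star\|$ (their Lemma E.2(iv)).

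## B Proofs

Choose a deterministic sequence tending to zero that bounds $\tau$ with probability tending to one. We condition on a value of $\mathcal M$ for which this bound and the inequalities in Assumption A.1 hold. All estimates below are uniform in that value.

Since $\tau\ge r\sqrt{m/n_0}$ and $r\ge\theta\sqrt n$, we obtain the first two relations below. The others then follow from the definitions of $\theta$ and $r$:

$$r=o(\sqrt{n_0}),\quad\theta\sqrt m\to0,\quad\vartheta d^2L^2=o(pn_0),\quad\ell/\psi=o(\sqrt p),\quad\ell^2/\psi\le\sqrt p\,r.\tag{B.1}$$

We use three concentration inequalities. Each holds with probability $1-O(n^{-3})$, and we apply them $O(n)$ times in total.

**(C1)** (Tropp, 2012, Theorem 1.6.) Let $X_k$ be independent centered matrices with dimensions at most $n^2$ and $\|X_k\|\le b$. If $\sum\mathbb EX_kX_k'$ and $\sum\mathbb EX_k'X_k$ have norms at most $v$, then $\|\sum X_k\|\lesssim\sqrt{vL}+bL$.

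**(C2)** (Hsu et al., 2012, Theorem 2.1.) Let $\varepsilon_k$ be independent with $\mathbb Ee^{s\varepsilon_k}\le e^{Cs^2}$ for all $s$. For fixed vectors $x_k$ and $\Lambda=\sum x_kx_k'$,

$$\Big\|\sum\varepsilon_kx_k\Big\|\lesssim\sqrt{\operatorname{tr}\Lambda}+\sqrt{L\|\Lambda\|}\lesssim\sqrt{L\operatorname{tr}\Lambda}.$$

**(C3)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation.) Let an $N\times T$ matrix have independent centered entries bounded by $b$. If every row and column sum of the variances is at most $v$, its operator norm is $\lesssim\sqrt v+b\sqrt L$.

### B.1 Important lemmas

Define $D=W-\mathbf 1\mathbf 1'$, $Z=W\circ\mathcal E$, and the tangent space

$$\mathbb S=\{UB'+AV':A\in\mathbb R^{N\times K},\ B\in\mathbb R^{T\times K}\}.$$

**Lemma B.1 (Observation pattern).** *With probability tending to one:*

*(i) $p_i/2\le\hat p_i\le2p_i$ for all $i$, and $\sum_iw_{it}\le3N$ for all $t$;*

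*(ii) $\frac12\|A\|_F\le\|A\|_w\le2\|A\|_F$ for all $A\in\mathbb S$;*

*(iii) $\|D\|\lesssim\sqrt{\vartheta nL/p}$.*

**Proof.** Take fixed vectors $x_{it}$ of dimension at most $n^2$ with $\sum x_{it}x_{it}'=I$ and $\|x_{it}\|^2\le2d/n_0$. The matrices $S_{gt}=\sum_{i\in\mathcal C_g}p_i^{-1}\omega_{it}x_{it}x_{it}'$ are independent, and their expectations sum to $I$. They satisfy $0\preceq S_{gt}\preceq bI$ with $b=2\vartheta d/(pn_0)$, so $\sum\mathbb ES_{gt}^2\preceq bI$. As $bL\to0$, (C1) gives

$$\Big\|\sum_{i,t}p_i^{-1}\omega_{it}x_{it}x_{it}'-I\Big\|\le\tfrac12.$$

For (i), use scalars $x_{it}$ equal to $T^{-1/2}$ on one row, or $N^{-1/2}$ on one column, and zero elsewhere. This also gives $p_i/\hat p_i\in[2/3,2]$. For (ii), work in $\mathbb S$ and let $x_{it}$ be the projection of $e_ie_t'$ onto $\mathbb S$. Its squared norm is at most $\|U_i\|^2+\|V_t\|^2$.

For (iii), let $\chi=[\omega_{it}/p_i-1]$. Its independent $(g,t)$ blocks satisfy (C1) with $b=\sqrt\vartheta/p$ and $v=\vartheta n/p$. By (B.1), $\|\chi\|\lesssim\sqrt{\vartheta nL/p}$. Finally, $D=\operatorname{diag}(p_i/\hat p_i)\,\chi\,(I-\mathbf 1\mathbf 1'/T)$. ∎

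From now on we also condition on an $\Omega$ in this event. Since $\omega_{it}=\hat p_iw_{it}$,

$$w_{it}\le2/p,\qquad\textstyle\sum_tw_{it}=T,\qquad\sum_i\omega_{it}\lesssim\gamma pN,\qquad\sum_t\omega_{it}\lesssim\gamma pT,\tag{B.2}$$

$$\tfrac p8\|A\|_F^2\le\|\Omega\circ A\|_F^2\le8\gamma p\|A\|_F^2\qquad(A\in\mathbb S).\tag{B.3}$$

Taking $A=Uxe_t'$ and $A=e_i(Vx)'$ shows that all eigenvalues of $U'\Omega_tU$ and $V'\Omega^iV$ lie in $[p/8,8\gamma p]$.

Call an $N\times K$ matrix $\Xi$ a *score* if $\Xi_i=\sum_sc_{is}\varepsilon_{is}$, where the vectors $c_{is}$ depend only on $(\mathcal M,\Omega)$ and

$$\|c_{is}\|\lesssim p^{-1}\sqrt{d/T},\qquad\textstyle\sum_sc_{is}c_{is}'\preceq Cp^{-1}I.$$

Scores of size $T\times K$ are defined by exchanging units and periods.

We need four scores. The first two are $ZV$ and $Z'U$. For $ZV$, the coefficients are $w_{is}V_s$, and

$$\textstyle\sum_sw_{is}^2(x'V_s)^2\le(2/p)\|e_i(Vx)'\|_w^2\le8\|x\|^2/p.$$

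The case of $Z'U$ is the same. The other two have rows

$$\Xi^F_t=(U'\Omega_tU)^{-1}\sum_j\omega_{jt}U_j\varepsilon_{jt},\qquad\Xi^\beta_i=(V'\Omega^iV)^{-1}\sum_s\omega_{is}V_s\varepsilon_{is}.$$

They are scores by the eigenvalue bounds above.

**Lemma B.2 (Noise).** *Let $\Xi$ be an $N\times K$ score. With probability tending to one, for all $t$:*

*(i) $\|Z\|\lesssim\sqrt{n/p}$, $\ \|\Omega\circ\mathcal E\|\lesssim\gamma\sqrt{pn}$, and $\|\Omega_t\mathcal E_t\|^2\lesssim\gamma pN$;*

*(ii) $\|\Xi\|_{2,\infty}\lesssim\sqrt{KL/p}$ and $\|\Xi\|_F\lesssim\ell$;*

*(iii) $\|U'\Omega_t\Xi V_t\|\lesssim\sqrt{\gamma KdL/T}$ and $\|\Xi'\Omega_t\mathcal E_t\|\lesssim\gamma n\sqrt{dL/T}$.*

*The same holds with units and periods exchanged.*

**Proof.** (i) Truncate the errors at $C\sqrt L$. For large $C$, no entry changes with probability $1-O(n^{-3})$, and the means change by $O(n^{-3})$. The row and column sums of $w_{it}^2$ are $\lesssim n/p$. After recentering, (C3) gives $\|Z\|\lesssim\sqrt{n/p}+L/p\lesssim\sqrt{n/p}$. The second bound follows from $\Omega\circ\mathcal E=\operatorname{diag}(\hat p_i)Z$, and the third from (C2) and (B.2).

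(ii) Apply (C2) to each row of $\Xi$ and to its vectorization. In both cases $\Lambda\preceq Cp^{-1}I$.

(iii) We have $U'\Omega_t\Xi V_t=\sum_{i,s}\varepsilon_{is}\,\omega_{it}(c_{is}'V_t)U_i$. Here $\operatorname{tr}\Lambda\lesssim p^{-1}\|V_t\|^2\operatorname{tr}(U'\Omega_tU)\lesssim\gamma Kd/T$, so (C2) gives the first bound. Next,

$$\Xi'\Omega_t\mathcal E_t=\sum_i\omega_{it}\varepsilon_{it}^2c_{it}+\sum_i\sum_{s\ne t}\varepsilon_{is}\,(\omega_{it}\varepsilon_{it}c_{is}).$$

By (i), the first sum has norm $\lesssim\gamma N\sqrt{d/T}$. Apply (C2) to the second conditionally on $\mathcal E_t$, with $\operatorname{tr}\Lambda\lesssim(K/p)\|\Omega_t\mathcal E_t\|^2\lesssim\gamma NK$. Its norm is $\lesssim\sqrt{\gamma NKL}\le\gamma n\sqrt{dL/T}$.

The last assertion holds because (B.2) and (B.3) give the same bounds for rows and columns. ∎

We work on the event where Lemma B.2 holds for the four scores, and take $C_0$ large enough that $\|Z\|\le\lambda/2$. The next two propositions are deterministic.

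### B.2 The penalized estimator

**Proposition B.3.** *The matrix $\widetilde\beta$ has the same column space as $U\Sigma+ZV+R$, for some $R$ with $\|R\|_F\lesssim r$.*

**Proof. Step 1: the comparison matrix.** Since $\lambda=o(\psi)$, Weyl's inequality shows that $M^\star+Z$ has $K$ singular values above $\lambda$ and that the others are at most $\lambda/2$. Let $\check U\check\Sigma\check V'$ be its leading rank-$K$ part. Define

$$\check M=\check U(\check\Sigma-\lambda I)\check V',\qquad G=M^\star+Z-\check M,\qquad\Delta=\check M-M^\star=Z-G.$$

Let $P,Q,\check P,\check Q$ project onto the column spaces of $U,V,\check U,\check V$. Then

$$G=\lambda\check U\check V'+\check P^\perp G\check Q^\perp,\qquad\|\check P^\perp G\check Q^\perp\|\le\lambda/2,\qquad\|\Delta\|\le2\lambda.\tag{B.4}$$

Because $\check P^\perp U=-\check P^\perp\Delta V\Sigma^{-1}$ and the projections have equal rank, $\|\check P-P\|=\|\check P^\perp U\|\le2\lambda/\psi$. Likewise $\|\check Q-Q\|\le2\lambda/\psi$.

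By (B.4), $\check PG=G\check Q=\check PG\check Q$. Also $\Delta\check Q^\perp=-M^\star\check Q^\perp=P\Delta\check Q^\perp$. Therefore

$$\Delta=\check PZ+Z\check Q-\check P(Z+G)\check Q+\check P^\perp P\Delta\check Q^\perp.$$

Replacing $\check P,\check Q$ by $P,Q$ gives $\Delta=\Delta_1+\Delta_2$, where

$$\Delta_1=PZ+ZQ-P(Z+G)Q,\qquad\|\Delta_2\|\lesssim\lambda^2/\psi.$$

The rank of $\Delta_2$ is at most $4K$. By (B.1),

$$\|\Delta_2\|_F\lesssim\ell^2/\psi\le\sqrt p\,r.\tag{B.5}$$

For $\Delta_1$ we use Schur's inequality, $\|D\circ(AB')\|\le\|D\|\|A\|_{2,\infty}\|B\|_{2,\infty}$. It follows from Cauchy–Schwarz applied to $x'(D\circ AB')y=\sum_k(x\circ Ae_k)'D(y\circ Be_k)$. Write

$$\Delta_1=U(Z'U)'+(ZV)V'-U[U'(Z+G)V]V'.$$

Lemmas B.1(iii) and B.2(ii) yield

$$\|D\circ\Delta_1\|\lesssim\sqrt{\frac{\vartheta nL}p}\left(\sqrt{\frac{dKL}{pn_0}}+\frac{\lambda d}{\sqrt{NT}}\right)\lesssim\frac{\theta\ell}{\sqrt K}\le\frac r{\sqrt K}.\tag{B.6}$$

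**Step 2: comparison with the minimizer.** Put

$$H=\widetilde M-\check M,\qquad H_\perp=\check P^\perp H\check Q^\perp,\qquad x=\|H\|_w,\qquad y=p^{-1/2}\|H_\perp\|_*.$$

We first bound $H$ in terms of $x+y$. The matrix $H_0=P^\perp HQ^\perp$ satisfies $H-H_0\in\mathbb S$ and $\|H_0-H_\perp\|_F\le(4\lambda/\psi)\|H\|_F$. By Lemma B.1(ii) and $w_{it}\le2/p$,

$$\|H\|_F\le2\|H-H_0\|_w+\|H_0\|_F\lesssim x+p^{-1/2}\|H_0\|_F\lesssim x+y+\frac\lambda{\psi\sqrt p}\|H\|_F.$$

The last coefficient tends to zero by (B.1). As $H-H_\perp$ has rank at most $2K$, we conclude that

$$\|H\|_F\lesssim x+y,\qquad\|H\|_*\lesssim\sqrt K(x+y).\tag{B.7}$$

The first-order condition says that

$$\widetilde G:=W\circ(Y-\widetilde M)=G-D\circ\Delta+W\circ(M^R-H)$$

is a subgradient of $\lambda\|\cdot\|_*$ at $\widetilde M$. The subgradients at $\check M$ are the matrices $\lambda\check U\check V'+\check P^\perp A\check Q^\perp$ with $\|A\|\le\lambda$ (Watson, 1992).

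Let $S$ be obtained from $H_\perp$ by replacing its nonzero singular values by one. Then $\langle S,H\rangle=\|H_\perp\|_*$, and $G+\frac\lambda2S$ is a subgradient at $\check M$ by (B.4). Monotonicity of the subdifferential gives $\langle\widetilde G-G-\frac\lambda2S,H\rangle\ge0$, that is,

$$x^2+\tfrac12\lambda\sqrt p\,y\le\langle W\circ(M^R-\Delta_2),H\rangle+\langle\Delta_2,H\rangle-\langle D\circ\Delta_1,H\rangle.$$

By (B.2), the right side is at most

$$\big(\alpha\sqrt{NT}+\sqrt{2/p}\,\|\Delta_2\|_F\big)x+\|\Delta_2\|_F\|H\|_F+\|D\circ\Delta_1\|\,\|H\|_*.$$

By (B.5)–(B.7), this is at most $C_2r(x+y)$ for a constant $C_2$. Since $\lambda\sqrt p\ge C_0\sqrt n$ and $r=o(\sqrt n)$, eventually $\frac12\lambda\sqrt p\ge2C_2r$. Thus $x^2+C_2ry\le C_2rx$, which forces $y\le x\le C_2r$. Hence $\|\widetilde M-\check M\|_F\lesssim r$.

**Step 3: choice of basis.** The matrix $\widetilde M_K=N^{-1}\widetilde\beta\widetilde\beta'\widetilde M$ is a best rank-$K$ approximation of $\widetilde M$, so $\|\widetilde M_K-\widetilde M\|_F\le\|\check M-\widetilde M\|_F$. It follows that $\|\widetilde M_K-M^\star-\Delta_1\|_F\lesssim r$.

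Put $J=\Sigma^{-1}U'GV$, so that $\|J\|\le\lambda/\psi\to0$. Since $\Delta_1V=ZV-PGV$,

$$\|\widetilde M_KV-U\Sigma(I-J)-ZV\|_F\lesssim r.$$

Consequently $\widetilde M_KV(I-J)^{-1}=U\Sigma+ZV+R$, with $\|R\|_F\lesssim r+\ell\lambda/\psi\lesssim r$. The columns of this matrix lie in the span of $\widetilde\beta$. Its rank is $K$ because $\|ZV+R\|\lesssim\ell=o(\psi)$. ∎

### B.3 One least squares step

**Proposition B.4.** *Let $X=U+(\Xi+R)\Sigma^{-1}$, where $\Xi$ satisfies the bounds of Lemma B.2 and $R$ is any matrix with $\|R\|_F\lesssim\sqrt\gamma\,r$. Then the $T\times K$ matrix with rows $(X'\Omega_tX)^{-1}X'\Omega_tY_t$ equals $V\Sigma+\Xi^F+R^+$, where*

$$\|R^+\|_F\lesssim\sqrt\gamma\|R\|_F+r,\qquad\|R^+\|_{2,\infty}\lesssim\sqrt{N/d}\;\tau s_0.$$

*The same holds with units and periods exchanged.*

**Proof.** By (B.1), $\|X-U\|\lesssim\ell/\psi=o(\sqrt p)$. The eigenvalue bounds for $U'\Omega_tU$ then give

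$$\|(X'\Omega_tX)^{-1}\|\lesssim1/p,\qquad\|X'\Omega_tX-U'\Omega_tU\|\lesssim\sqrt{\gamma p}\,\ell/\psi.$$

In particular, $\|(X'\Omega_tX)^{-1}X'\Omega_t\|\lesssim p^{-1/2}$. Substituting $Y_t=X\Sigma V_t-(\Xi+R)V_t+M^R_t+\mathcal E_t$ and $U'\Omega_t\mathcal E_t=U'\Omega_tU\,\Xi^F_t$, we obtain

$$R_t^+=(X'\Omega_tX)^{-1}\big[X'\Omega_t(M^R_t-RV_t)+\Sigma^{-1}R'\Omega_t\mathcal E_t+z_t\big],$$

where

$$z_t=\Sigma^{-1}\Xi'\Omega_t\mathcal E_t-U'\Omega_t\Xi V_t-(X-U)'\Omega_t\Xi V_t-(X'\Omega_tX-U'\Omega_tU)\Xi^F_t.$$

By (B.2) and Lemma B.2(ii), $\|\Omega_t\Xi\|\lesssim\sqrt{\gamma NKL}$. Bounding the four terms in order by Lemma B.2,

$$\sqrt T\|z_t\|\lesssim\frac{\gamma n\sqrt{dL}}\psi+\sqrt{\gamma KdL}+\frac\ell\psi\sqrt{\gamma NKdL}+\frac\ell\psi\sqrt{\gamma TKL}.$$

Each term is at most $\sqrt{\gamma K}\,\big(dL+(\ell/\psi)\sqrt{dLn}\big)\le p\theta\ell\le pr$. Also $p^{-1/2}\|\Omega_tM^R_t\|\lesssim\alpha\sqrt{\gamma N}\le r/\sqrt T$. Therefore

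$$\|R_t^+\|\lesssim\frac{\|\Omega_tRV_t\|}{\sqrt p}+\frac{\|R'\Omega_t\mathcal E_t\|}{p\psi}+\frac r{\sqrt T}.\tag{B.8}$$

Sum the squares over $t$. Since $RV'\in\mathbb S$, (B.3) and Lemma B.2(i) give

$$\|R^+\|_F\lesssim\frac{\|\Omega\circ(RV')\|_F}{\sqrt p}+\frac{\|\Omega\circ\mathcal E\|\,\|R\|_F}{p\psi}+r\lesssim\sqrt\gamma\Big(1+\frac\ell\psi\Big)\|R\|_F+r.$$

For a single $t$, Cauchy–Schwarz in (B.8) gives

$$\|R_t^+\|\lesssim\sqrt{\frac\gamma p}\;r\left(\sqrt{\frac dT}+\frac{\sqrt{\gamma N}}\psi\right)=\sqrt{N/d}\;\tau s_0.$$

Every bound used here is also available with units and periods exchanged. ∎

### B.4 Proof of Theorem A.1

**Step 1: expansion.** Multiplying a regressor matrix on the right by an invertible matrix changes neither the fitted values nor the column space of the coefficient matrix. By Propositions B.3 and B.4, $\widehat F$ therefore has the column space of $V+B\Sigma^{-1}$, where $B=\Xi^F+R^F$ and $\|R^F\|_F\lesssim\sqrt\gamma\,r$.

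Apply Proposition B.4 again, with units and periods exchanged. The coefficient matrix on $V+B\Sigma^{-1}$ is $U\Sigma+A$, where $A=\Xi^\beta+R^\beta$. Thus

$$\widehat M=(U\Sigma+A)(V+B\Sigma^{-1})'=M^\star+UB'+AV'+A\Sigma^{-1}B'.$$

The row bounds in Proposition B.4 give $|U_i'R^F_t|+|V_t'R^\beta_i|\lesssim\tau s_0$. Since $\sqrt n\,s_0\le p^{-1/2}$, they and Lemma B.2(ii) also give

$$\|A\|_{2,\infty}+\|B\|_{2,\infty}\lesssim\sqrt{KL/p}.\tag{B.9}$$

The entries of $A\Sigma^{-1}B'$ are then $\lesssim KL/(p\psi)\le r/\psi\le\tau s_0$ in absolute value. Moreover $\alpha\le r/\sqrt{NT}\le\tau s_0$. We have shown

$$\max_{i,t}\big|\widehat M_{it}-M_{it}-U_i'\Xi^F_t-V_t'\Xi^\beta_i\big|\lesssim\tau s_0.\tag{B.10}$$

**Step 2: normality.** Write $a=a(U)$ and $b=b(V)$, which are fixed given $(\mathcal M,\Omega)$. The average over $\mathcal G$ of the linear terms in (B.10) is $\langle a+b,\mathcal E\rangle$. For $t\in\mathcal T$,

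$$|\mathcal T|^2\|a_t\|^2=\bar U'(U'\Omega_tU)^{-1}\bar U\gtrsim\|\bar U\|^2/(\gamma p).\tag{B.11}$$

Together with the corresponding bound for $b$, this gives

$$\mathcal V_{\mathcal G}\asymp\|a\|_F^2+\|b\|_F^2\gtrsim\frac1{\gamma p}\left(\frac1{N|\mathcal T|}+\frac1{T|\mathcal I|}\right)\ge s_0^2.$$

The remainder in (B.10) is therefore $o(\mathcal V_{\mathcal G}^{1/2})$.

By Cauchy–Schwarz,

$$a_{it}^2\le U_i'(U'\Omega_tU)^{-1}U_i\,\|a_t\|^2\lesssim\theta^2\|a_t\|^2,$$

and similarly for the entries in each row of $b$. Hence $\max_{i,t}|a_{it}+b_{it}|\lesssim\theta\,\mathcal V_{\mathcal G}^{1/2}$.

Suppose $m=|\mathcal I|$. The matrix $b$ vanishes outside the rows in $\mathcal I$, and the restriction of $a$ to those rows has Frobenius norm $\lesssim\theta\sqrt m\,\|a\|_F$. Thus

$$\Big|\sum_{i,t}\sigma_{it}^2a_{it}b_{it}\Big|\lesssim\theta\sqrt m\;\mathcal V_{\mathcal G}=o(\mathcal V_{\mathcal G}).$$

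The case $m=|\mathcal T|$ is symmetric.

Given $(\mathcal M,\Omega)$, the variable $\langle a+b,\mathcal E\rangle$ is thus a sum of independent terms with variance $(1+o(1))\mathcal V_{\mathcal G}$. The errors have bounded third moments, so the Berry–Esseen inequality puts its standardized distribution function within $O(\theta)$ of the normal one. This bound is uniform over the values of $(\mathcal M,\Omega)$ under consideration. Integrating over them proves the first claim.

**Step 3: variance estimation.** By (B.10) and Lemma B.2(ii), $\max_{i,t}|\widehat M_{it}-M_{it}|\lesssim\theta\to0$. Every row has at least $pT/2\gg L$ observations. Bernstein's inequality for the sub-exponential variables $\varepsilon_{it}^2$, with a union bound, shows that their observed average in row $i$ is $\sigma_i^2+o_P(1)$ uniformly in $i$. By the triangle inequality, $\max_i|\hat\sigma_i/\sigma_i-1|=o_P(1)$.

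It remains to compare the weights. We have $a(\widehat\beta)=a(X)$ for $X=U+A\Sigma^{-1}$. By (B.9),

$$\kappa:=\sqrt N\|X-U\|_{2,\infty}\lesssim\psi^{-1}\sqrt{NKL/p}\le\theta\sqrt{p/\gamma}.$$

Also $\|X-U\|\le\kappa$ and $\|\bar X-\bar U\|\le\kappa/\sqrt N\lesssim\kappa\|\bar U\|$.

The matrices $\Phi=\Omega_tX$ and $\Phi_0=\Omega_tU$ have smallest singular values $\gtrsim\sqrt p$. Their pseudoinverses satisfy

$$\Phi^\dagger-\Phi_0^\dagger=-\Phi^\dagger(\Phi-\Phi_0)\Phi_0^\dagger+(\Phi'\Phi)^{-1}(\Phi-\Phi_0)'(I-\Phi_0\Phi_0^\dagger),$$

so $\|\Phi^\dagger-\Phi_0^\dagger\|\lesssim\kappa/p$. For $t\in\mathcal T$ we have $|\mathcal T|a_t(X)=(\Phi^\dagger)'\bar X$. By (B.11),

$$\|a_t(X)-a_t\|\lesssim\frac{\kappa\|\bar U\|}{p|\mathcal T|}\lesssim\theta\|a_t\|.$$

Hence $\|a(\widehat\beta)-a\|_F\lesssim\theta\|a\|_F$, and by symmetry $\|b(\widehat F)-b\|_F\lesssim\theta\|b\|_F$. The variances are bounded above and below, so $\widehat{\mathcal V}_{\mathcal G}/\mathcal V_{\mathcal G}\to1$ in probability. ∎

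### B.5 Proof of Theorem 4.1

Apply (B.10) to each arm. The weights $a^{(\iota)}+b^{(\iota)}$ vanish outside the cells observed in arm $\iota$, and the two sets of cells are disjoint. Given $\mathcal M$ and the assignment, the two linear terms are therefore independent. By Step 2, their difference has variance $(1+o(1))(\mathcal V^{(0)}_{\mathcal G}+\mathcal V^{(1)}_{\mathcal G})$, and its largest weight is negligible relative to its standard deviation. The Berry–Esseen inequality and Step 3 complete the proof. ∎
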